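# A short proof of the optimal loss bound for the Brier game

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of Vovk and Zhdanov's theorem on the Brier game: with $K$ experts, the strong aggregating algorithm loses at most $\ln K$ more than the best expert, and no algorithm guarantees a smaller constant. The upper bound comes from averaging over the algorithm's own prediction. The lower bound, for each fixed $K$, comes from $K$ nearly fair coins. Neither part uses differential geometry or any general theorem about mixable games.

## 1 Introduction

In prediction with expert advice a learner tries to perform almost as well as the best of $K$ experts (see [3] for background). For the loss functions called mixable, the strong aggregating algorithm [12] keeps the learner's excess loss below a constant. This constant was shown to be optimal for large $K$ by Haussler, Kivinen, and Warmuth [6] and by Vovk [13], and for every $K$ by Watkins ([14], Theorem 8).

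Vovk and Zhdanov [17] proved that the Brier game with any finite number of possible observations is mixable and that its optimal constant is $\ln K$. Their proof has three components:

**Mixability:** the Gauss–Kronecker curvature of a hypersurface is computed, and its sign is used to decide when a certain set is convex.

**Substitution:** an optimization problem is solved to justify the algorithm's formula for its prediction.

**Optimality:** Watkins's theorem is applied. It rests in turn on the main theorem of [13] and its proof.

Van Erven, Reid, and Williamson [5] simplified the first component by deriving it from a general criterion of mixability, which was developed further in [2, 9].

In this paper all three components are replaced by two short direct arguments. The closest precedent for the first is Vovk's use of Hoeffding's lemma for binary observations ([16], Lemma 2; see also [4]). The second adapts a standard argument from universal coding [8, 10]. Appendix A says in more detail what is borrowed and what is avoided.

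## 2 Prediction algorithm and loss bound

Let $\Omega=\{1,\dots,n\}$ be the observation space and let $\mathcal P(\Omega)\subseteq\mathbb R^n$ be the set of probability vectors. We write $p(\omega)$ for the coordinates of a vector $p$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm. In the *Brier game* [1], the loss of a prediction $\gamma\in\mathcal P(\Omega)$ on an observation $\omega$ is its squared distance from the $\omega$th standard basis vector:

$$
\lambda(\omega,\gamma)=1-2\gamma(\omega)+\|\gamma\|^2. \tag{1}
$$

> **Protocol 1** (prediction with expert advice). At each step $N=1,2,\dots$:
>
> 1. The experts reveal $\gamma_N^1,\dots,\gamma_N^K\in\mathcal P(\Omega)$.
> 2. Learner chooses $\gamma_N\in\mathcal P(\Omega)$.
> 3. Reality chooses $\omega_N\in\Omega$.

The cumulative losses of Learner and of Expert $k$ are

$$
L_N:=\sum_{t=1}^N\lambda(\omega_t,\gamma_t),\qquad L_N^k:=\sum_{t=1}^N\lambda(\omega_t,\gamma_t^k).
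$$

The algorithm of [17] is as follows, where $x^+:=\max(x,0)$.

> **Algorithm 1** (strong aggregating algorithm). At step $N$, with weights $w_{N-1}^k:=e^{-L_{N-1}^k}$:
>
> 1. For each $\omega$, compute $G_N(\omega):=-\ln\sum_{k=1}^K w_{N-1}^k e^{-\lambda(\omega,\gamma_N^k)}$.
> 2. Find $s\in\mathbb R$ such that $\sum_\omega (s-G_N(\omega))^+=2$.
> 3. Predict $\gamma_N(\omega):=(s-G_N(\omega))^+/2$.

The sum in line 2 is continuous in $s$, vanishes for $s\le\min G_N$, and then increases strictly to infinity. Hence $s$ exists and is unique, and $\gamma_N\in\mathcal P(\Omega)$.

**Theorem 1** (Vovk and Zhdanov). *Whatever the experts and Reality do, Algorithm 1 satisfies*

$$
L_N\le\min_{k=1,\dots,K}L_N^k+\ln K,\qquad N=1,2,\dots. \tag{2}
$$

*If $n\ge2$ and $A<\ln K$, no strategy for Learner guarantees*

$$
L_N\le\min_{k=1,\dots,K}L_N^k+A,\qquad N=1,2,\dots. \tag{3}
$$

The condition $n\ge2$ is tacit in the original statement. It is necessary, since all losses vanish when $n=1$.

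## 3 Proof of Theorem 1

We need only Taylor's formula in one variable, Jensen's inequality, and the law of large numbers for coin tossing. Both parts start from the same identity. For $p,q\in\mathcal P(\Omega)$ and $d:=q-p$, formula (1) gives

$$
\lambda(\omega,p)-\lambda(\omega,q)=2d(\omega)-2\langle p,d\rangle-\|d\|^2. \tag{4}
$$

### The upper bound

**Lemma 1.** *For all $p,q\in\mathcal P(\Omega)$,*

$$
\sum_\omega p(\omega)\,e^{\lambda(\omega,p)-\lambda(\omega,q)}\le1.
$$

*Proof.* We follow the usual proof of Hoeffding's lemma [7]. Set $\psi(h):=\ln\sum_\omega p(\omega)e^{hd(\omega)}$. Then $\psi(0)=0$ and $\psi'(0)=\langle p,d\rangle$, and $\psi''(h)$ is the variance of $d(\omega)$ under the distribution proportional to $p(\omega)e^{hd(\omega)}$.

Let $m$ and $M$ be the smallest and largest coordinates of $d$. A variance is at most the mean squared distance from any fixed point, in particular from $(m+M)/2$. Therefore

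$$
\psi''(h)\le\frac{(M-m)^2}{4}\le\frac{\|d\|^2}{2}.
$$

(The second inequality is trivial if $m=M$. Otherwise $m$ and $M$ are different coordinates of $d$, and $(M-m)^2\le2(M^2+m^2)\le2\|d\|^2$.) Taylor's formula now gives $\psi(2)\le2\langle p,d\rangle+\|d\|^2$, which by (4) is the required inequality. ∎

Consider step $N$ of Algorithm 1, and write $p:=\gamma_N$ and $c:=1+\|p\|^2-s$. By line 3, $2p(\omega)\ge s-G_N(\omega)$, with equality whenever $p(\omega)>0$. By (1), this means that

$$
\lambda(\omega,p)-G_N(\omega)\le c,\quad\text{with equality whenever }p(\omega)>0.
$$

So the maximum of $e^{\lambda(\omega,p)-G_N(\omega)}$ over $\omega$ equals its mean under $p$. Put $W_N:=\sum_k w_N^k$ and note that $W_N=e^{-G_N(\omega_N)}$. Then

$$
\begin{aligned}
e^{\lambda(\omega_N,p)}\,W_N
&\le\sum_\omega p(\omega)\,e^{\lambda(\omega,p)-G_N(\omega)}\\
&=\sum_k w_{N-1}^k\sum_\omega p(\omega)\,e^{\lambda(\omega,p)-\lambda(\omega,\gamma_N^k)}
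\le W_{N-1},
\end{aligned} \tag{5}
$$

where the last step is Lemma 1. By induction, $e^{L_N}W_N\le W_0=K$. Since $W_N\ge e^{-L_N^k}$ for every $k$, this proves (2).

### The lower bound

The idea is that, for a nearly fair coin, the expected excess Brier loss is almost the Kullback–Leibler divergence $D(P\|Q):=\sum_z P(z)\ln(P(z)/Q(z))$. As usual, terms with $P(z)=0$ count as zero.

Fix $\theta\in(0,1)$ and consider the segment

$$
I:=\{(x,1-x,0,\dots,0):4x(1-x)\ge\theta\}\subseteq\mathcal P(\Omega),
$$

which has positive length. Let $p,q\in I$ have first coordinates $x$ and $y$. As a function of $y$, the divergence $D(q\|p)$ vanishes together with its derivative at $y=x$, and its second derivative is $1/(y(1-y))\le4/\theta$. By Taylor's formula,

$$
\theta D(q\|p)\le2(y-x)^2=\|q-p\|^2. \tag{6}
$$

Suppose that some strategy for Learner guarantees (3). Choose distinct points $q^1,\dots,q^K\in I$, let Expert $k$ always predict $q^k$, and restrict Reality to $\{1,2\}$. Learner's prediction $\gamma_t$ is then a function of $\omega_1,\dots,\omega_{t-1}$. Let $p_t$ be the point of $I$ nearest to $\gamma_t$. Since $I$ is convex, $\|\gamma_t-q^k\|\ge\|p_t-q^k\|$ for all $k$.

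Define probability distributions on $\{1,2\}^N$ by

$$
P^k(\omega_1,\dots,\omega_N):=\prod_{t=1}^N q^k(\omega_t),\qquad
Q(\omega_1,\dots,\omega_N):=\prod_{t=1}^N p_t(\omega_t),
$$

and let $\mathbb E^k$ denote expectation under $P^k$. Averaging (4) over $\omega\sim p$ gives $-\|d\|^2$. Taking $p=q^k$ and $q=\gamma_t$, we see that under $P^k$ Learner's excess loss over Expert $k$ at step $t$ has conditional expectation $\|\gamma_t-q^k\|^2$ given the past. Hence (3) and (6) imply, for every $k$,

$$
\begin{aligned}
A\ge\mathbb E^k(L_N-L_N^k)
&=\sum_{t=1}^N\mathbb E^k\|\gamma_t-q^k\|^2
\ge\theta\sum_{t=1}^N\mathbb E^k D(q^k\|p_t)\\
&=\theta\sum_{t=1}^N\mathbb E^k\ln\frac{q^k(\omega_t)}{p_t(\omega_t)}
=\theta D(P^k\|Q).
\end{aligned} \tag{7}
$$

It remains to show that $Q$ cannot be close to all the $P^k$. Let $B^k\subseteq\{1,2\}^N$ consist of the sequences in which the frequency of 1s is strictly closer to $q^k(1)$ than to any other $q^j(1)$. By the law of large numbers, $\min_k P^k(B^k)\to1$ as $N\to\infty$. The sets $B^k$ are disjoint, so for each $N$ we can choose $k$ with $Q(B^k)\le1/K$.

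For this $k$, put $a:=P^k(B^k)$. For any set $B$, Jensen's inequality shows that the terms of $D(P^k\|Q)$ indexed by $B$ sum to at least $P^k(B)\ln(P^k(B)/Q(B))$. Applying this to $B^k$ and to its complement, whose $Q$-probability is at most 1, we obtain

$$
D(P^k\|Q)\ge a\ln(aK)+(1-a)\ln(1-a).
$$

As $N\to\infty$ we have $a\to1$, and the right-hand side tends to $\ln K$. By (7), $A\ge\theta\ln K$. Since $\theta<1$ was arbitrary, $A\ge\ln K$. This completes the proof of Theorem 1. ∎

## 4 Conclusion

The proof did not use mixability, but it yields the optimal learning rate as a by-product. The game is *$\eta$-mixable* if, for any predictions $\gamma^1,\dots,\gamma^K$ and positive weights $w^k$ summing to 1, some prediction $\gamma$ satisfies

$$
\sum_k w^k e^{\eta(\lambda(\omega,\gamma)-\lambda(\omega,\gamma^k))}\le1\quad\text{for all }\omega.
$$

The derivation of (5) is valid for arbitrary positive weights, so this condition holds for $\eta=1$. By the concavity of $x\mapsto x^\eta$ it also holds for $0<\eta<1$. If it held for some $\eta>1$, the induction following (5), with weights $e^{-\eta L_N^k}$, would give (3) with $A=(\ln K)/\eta$. This is impossible for $n,K\ge2$. Thus for $n\ge2$ the Brier game is $\eta$-mixable exactly when $0<\eta\le1$.

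The lower bound also shows slightly more than Theorem 1 asserts. The constant $\ln K$ cannot be reduced even if the experts never change their predictions, the observations are independent and identically distributed according to one of these predictions, and the bound against each expert is required only in expectation.

## References

1. G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review* 78:1–3, 1950.
2. A. J. Cabrera Pacheco and R. C. Williamson. The geometry of mixability. arXiv:2302.11905, 2023.
3. N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
4. A. Chernov, Y. Kalnishkan, F. Zhdanov, and V. Vovk. Supermartingales in prediction with expert advice. *Theoretical Computer Science* 411:2647–2669, 2010. arXiv:1003.2218.
5. T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research* 13:1639–1663, 2012.
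6. D. Haussler, J. Kivinen, and M. K. Warmuth. Sequential prediction of individual sequences under general loss functions. *IEEE Transactions on Information Theory* 44:1906–1925, 1998.
7. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.
8. N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Transactions on Information Theory* 41:714–722, 1995.
9. Z. Mhammedi and R. C. Williamson. Constant regret, generalized mixability, and mirror descent. arXiv:1802.06965, 2018.
10. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30:629–636, 1984.
11. V. Vovk. The fundamental nature of the log loss function. arXiv:1502.06254, 2015.
12. V. Vovk. Aggregating strategies. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, 371–383, 1990.
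13. V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56:153–173, 1998.
14. V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning* 35:247–282, 1999.
15. V. Vovk. Competitive on-line statistics. *International Statistical Review* 69:213–248, 2001.
16. V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.
17. V. Vovk and F. Zhdanov. Prediction with expert advice for the Brier game. arXiv:0710.0485. Journal version: *Journal of Machine Learning Research* 10:2445–2471, 2009.

## Appendix A Comparison with other proofs

The simplest earlier route to Theorem 1 that we know of goes through [5]. That paper expresses the optimal learning rate of a smooth strictly proper loss through the Hessian of its Bayes risk relative to that of the log loss. The Brier case then reduces to an eigenvalue calculation. However, the general formula has to be proved first, and it gives only the learning rate. The specific prediction of Algorithm 1 and the lower bound for fixed $K$ still need separate arguments.

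| Component | Proof in [17] | Proof through [5] | This paper |
|---|---|---|---|
| Learning rate 1 is admissible | Curvature determinants and a continuity argument | General Hessian criterion and an eigenvalue bound | Lemma 1 and (5) |
| Algorithm 1 attains the bound | An optimization problem and the general bound for the aggregating algorithm | As in [17] | Also (5) |
| Larger learning rates fail | A point of negative curvature | The Hessian criterion | Not needed; follows afterwards |
| $\ln K$ is optimal for each $K$ | The lower bound of [13] and Watkins's reduction from $K^m$ experts | As in [17] | (7) and the pigeonhole principle |

**Sources of the upper bound.** For $n=2$, Lemma 1 and its derivation from Hoeffding's lemma are due to Vovk ([16], Lemma 2). Chernov et al. [4] call inequalities of this kind the supermartingale property. They show that it yields the loss bound of the aggregating algorithm for any finite $\Omega$, using an existence lemma of Levin's, and they relate the predictions of the two methods. Their square-loss example is binary.

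Two observations are added here. First, the inequality $(M-m)^2\le2\|d\|^2$ carries Hoeffding's argument to every $n$ with no loss in the constant. Second, the formula in Algorithm 1 turns a maximum into a mean, so neither an existence lemma nor an optimization problem is needed. The variance bound in Lemma 1 is essentially the same local fact as the eigenvalue bound in [5], but here Taylor's formula alone makes it global.

**Sources of the lower bound.** Random observations and experts clustered near one prediction appear in [6], where $K\to\infty$. A coin of unknown bias is used in [15] for a lower bound in square-loss regression. Local comparison with the log loss is the theme of [2, 5, 11]. The argument with the disjoint sets $B^k$ is the finite case of the standard lower bound on redundancy in universal coding [8, 10]. Inequality (7) transfers that bound to the Brier game for each fixed $K$, which is what makes Watkins's theorem unnecessary.

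The results of [5, 13, 14] cover wide classes of loss functions. The simplification claimed here concerns only Theorem 1.
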